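# Bayes Factors for Stochastic Differential Equations with Random Effects on a Bounded Time Domain: Exact Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maitra and Bhattacharya study exponential convergence of Bayes factors for $n$ stochastic differential equations (SDE's) observed on bounded time domains, and argue that random effects cannot be admitted in that framework. We determine how far the theory extends to random effects in the following setting. The true drift is $\phi(t)b_0(x)$, with a non-constant $C^1$ covariate factor $\phi$ and $b_0\not\equiv0$. The diffusion coefficient $\sigma$ is a known constant. The competing model has no covariate, but gives each individual its own drift function. Like $b_0$, these functions need only be $C^1$ with at most linear growth.

We show that the Bayes factor rejects the competitor exponentially fast under every prior, unless the true drift belongs to one explicit family. For that family the two models can have the same law.

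Our main result gives the limit, as $\sigma\to0$, of the best exponential rate valid for all priors. It assumes that $\phi>0$ and that $b_0$ is Lipschitz and positive at the initial value. The rate without random effects tends to $\frac12\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of an explicit operator. Random effects remove exactly the terms with $\lambda_j>1$. For constant $b_0$, nothing is lost if and only if $\phi$ is non-decreasing and concave, and everything is lost if and only if $\phi$ is non-increasing and convex.

For the drift $c-t$ on $[0,T]$, with $c>T$, we prove that every reliable selection method needs a number of individuals exponential in $\sigma^{-2}$.

## 1. Introduction

When many individuals are followed over the same period, a change in their behaviour during that period has two possible explanations. A time-dependent covariate may be acting on them. Alternatively, each may follow its own time-homogeneous dynamics. Maitra and Bhattacharya (2015a), henceforth MB, model the first possibility by SDE's whose drift is a covariate factor times a function of the state. They take the parameters to be common to all individuals and let the number $n$ of individuals grow. Their conclusion is that the Bayes factor $I_n$ of a competitor against the true model satisfies $n^{-1}\log I_n\to-\delta$ almost surely, where $\delta$ is a minimal Kullback–Leibler divergence. This builds on Walker, Damien and Lenk (2004), and was carried to general dependent data by Chatterjee, Maitra and Bhattacharya (2017).

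Section 2.6 of MB asserts that consistency is unattainable if random effects are allowed while the time domains stay bounded, since each individual then brings new parameters. Accordingly, Maitra and Bhattacharya (2015b) admit random effects only on growing domains. An individual's parameters indeed cannot be recovered from a bounded domain. However, a parametric distribution of random effects can be estimated (Delattre, Genon-Catalot and Samson, 2013). This leaves open whether a covariate can be detected, and at what rate, when the whole drift function is a random effect with an unrestricted distribution.

We answer this question for a constant diffusion coefficient $\sigma$, a $C^1$ covariate factor $\phi$ and a competitor without covariates. Exponential consistency survives, with exactly one exceptional family of drifts (Theorem 2). The rate $\delta$ does not survive in general. Under the positivity and Lipschitz assumptions (H2) below, we compute the limit as $\sigma\to0$ of the rate that replaces it (Theorem 6). This limit is zero precisely when $\phi'(t)b_0(\bar x(t))^2$ is non-positive and non-decreasing, where $\bar x$ is the noiseless path (Corollary 7). The limit of $\delta$ is always positive.

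The direction of the covariate effect is therefore decisive. On $[0,1]$, the drift $1+t$ loses none of its limiting rate. For the drift $2-t$ with $\sigma=0.1$, no method given a million complete paths does appreciably better than guessing (Theorem 8).

The closest earlier work outside the SDE literature concerns the separation of duration dependence from heterogeneity; see Elbers and Ridder (1982), Honoré (1993) and Abbring (2012). Those papers study identification from durations under structured heterogeneity. Here whole paths are observed, the heterogeneity is an arbitrary function, and the object of study is the optimal rate.

We also borrow several tools:

- Theorem 1 is a direct application of the reverse information projection of Li (1999); see also Grünwald, de Heide and Koolen (2024) and Larsson, Ramdas and Ruf (2025).
- Exchanging the loops of a path is the device of Diaconis and Freedman (1980). The role of $b'+b^2$ in the likelihood is familiar from Benjamini and Lee (1997).
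- Small-noise linearization is standard (Kutoyants, 1994), and projecting a Gaussian law on Gaussian location mixtures is the reverse water-filling calculation of rate-distortion theory (Berger, 1971).
- The link between parabolic drift and Airy functions is developed in Groeneboom (1989).

The main new step is Lemma 5. It reduces our problem to Gaussian location mixtures uniformly over all drifts, including those for which linearization fails. To our knowledge, Theorems 2, 6 and 8 and their corollaries are new.

Sections 2 and 3 give the set-up, the assumptions and a general convergence result. Section 4 treats fixed $\sigma$, Section 5 treats $\sigma\to0$, and Section 6 treats linear trends. Section 7 concludes. Proofs not given in the text are in the supplement, whose section numbers begin with "S-".

## 2. Formalization of the covariate selection problem with random effects

### 2.1 The two systems of SDE's

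For $i=1,\ldots,n$, we observe $X_i$ continuously on $[0,T]$, with $X_i(0)=x_0$. The true model is

$$dX_i(t)=\phi(t)b_0(X_i(t))\,dt+\sigma\,dW_i(t),\tag{2.1}$$

where the $W_i$ are independent Wiener processes and $\sigma>0$ is known. In the notation of MB, $\phi(t)=\xi_0+\sum_l\xi_lg_l(z_l(t))$, with covariates $z_l$ shared by the individuals. The competing model is

$$dX_i(t)=b_i(X_i(t))\,dt+\sigma\,dW_i(t),\qquad b_i\in\mathcal B.\tag{2.2}$$

Here $\mathcal B$ is the set of all $C^1$ functions of at most linear growth, with the Borel $\sigma$-field of $C^1$ convergence on compact sets. No common bound is imposed on its members or on their derivatives.

### 2.2 The Bayes factor

Let $P_*$ and $P_b$ be the laws of one path under (2.1) and (2.2), with expectations $E_*$ and $E_b$. Let $f_*$ and $f_b$ be their densities with respect to the law of $x_0+\sigma W$. If $B_0'=b_0$, the Girsanov and Itô formulas give

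$$\sigma^2\log f_*=\phi(T)B_0(X(T))-\phi(0)B_0(x_0)-\int_0^TV(t,X(t))\,dt,\tag{2.3}$$

where

$$V(t,x)=\phi'(t)B_0(x)+\tfrac12\sigma^2\phi(t)b_0'(x)+\tfrac12\phi(t)^2b_0(x)^2.$$

Replacing $(\phi,b_0)$ by $(1,b)$ gives $f_b$. For any prior $\pi$ on the sequence $(b_1,b_2,\ldots)$, put

$$I_n=\int\prod_{i=1}^n\frac{f_{b_i}(X_i)}{f_*(X_i)}\,\pi(db_1,db_2,\ldots).\tag{2.4}$$

This includes a common drift, independent random effects and hierarchical priors.

### 2.3 Two Kullback–Leibler rates

For a distribution $\Pi$ on $\mathcal B$, let $Q_\Pi=\int P_b\,\Pi(db)$. Writing $\mathcal K(P,Q)=E_P\log(dP/dQ)$, define

$$\delta(\sigma)=\inf_{b\in\mathcal B}\mathcal K(P_*,P_b),\qquad \Delta(\sigma)=\inf_\Pi\mathcal K(P_*,Q_\Pi).\tag{2.5}$$

Then $0\le\Delta(\sigma)\le\delta(\sigma)<\infty$. Any covariate-free competitor with a common drift, as in MB, has minimal divergence at least $\delta(\sigma)$.

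## 3. Requisite assumptions and a general result

We use the following conditions.

**(H1)** The factor $\phi$ is $C^1$ and non-constant on $[0,T]$, and $b_0\in\mathcal B$ is not identically zero.

**(H2)** The factor $\phi$ is positive on $[0,T]$, $b_0(x_0)>0$, and $b_0'$ is bounded.

The first result identifies $\Delta(\sigma)$ as the best rate that can be asserted for all priors.

**Theorem 1.** *Assume (H1). For every prior $\pi$, almost surely under (2.1),*

$$\limsup_{n\to\infty}n^{-1}\log I_n\le-\Delta(\sigma).$$

*There is an exchangeable prior for which $n^{-1}\log I_n\to-\Delta(\sigma)$ almost surely.*

## 4. Convergence of the Bayes factor when $\sigma$ is fixed

Theorem 1 yields consistency only if $\Delta(\sigma)>0$. The next theorem says exactly when this holds.

**Theorem 2.** *Assume (H1) and fix $\sigma>0$. Then $\Delta(\sigma)=0$ if and only if*

$$\phi(t)b_0(x)=\gamma\coth\big(\gamma(t+t_0)\big)\,(x-c)\tag{4.1}$$

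*for some $\gamma\ge0$, $t_0>0$ and $c\in\mathbb R$, where for $\gamma=0$ the right side means $(x-c)/(t+t_0)$. If (4.1) holds, then $P_*=Q_\Pi$ for some $\Pi$.*

The case $\gamma=0$ is the classical filtering representation of Brownian motion with a Gaussian random drift. For $\gamma>0$, our mixing distribution is discrete and is carried by drifts of the form $\gamma(x-c)$ plus a rational function.

Consistency persists when the true parameters and covariates also vary between individuals.

**Corollary 3.** *Let $(\phi_\theta,b_\theta)$ be indexed by a compact metric space $\Theta$. Suppose that each pair satisfies (H1) and none satisfies (4.1). Suppose also that $\phi_\theta(t)b_\theta(x)$ is continuous in $\theta$, and is at most $C(1+|x|)$ in absolute value with $C$ independent of $\theta$. Let individual $i$ have true parameter $\theta_i$, and use its true density in the denominator of (2.4). Then there is $c_0>0$ such that, for every sequence $(\theta_i)$ and every prior,*

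$$\limsup_{n\to\infty}n^{-1}\log I_n\le-c_0\quad\text{almost surely}.$$

Thus the obstruction described in Section 2.6 of MB does not prevent a consistent comparison of these two systems as a whole.

## 5. The exact rate when $\sigma\to0$

Assume (H1) and (H2). The limit $n\to\infty$ has already been taken in Theorem 1, and we now study the resulting rate as a function of $\sigma$.

### 5.1 The limiting Gaussian set-up

Let $\bar x'=\phi(t)b_0(\bar x)$ with $\bar x(0)=x_0$, and put

$$r(t)=b_0(\bar x(t)),\qquad a(t)=\phi'(t)/\phi(t).$$

By uniqueness of solutions, $\bar x$ cannot reach a zero of $b_0$. So $r>0$ and $\bar x$ is strictly increasing. Define $\bar b$ by $\bar b(\bar x(t))=\bar x'(t)$, and extend it to a positive $C^1$ function equal to $1$ outside a compact set. This covariate-free drift has the same noiseless path as the true model. Under $\bar P=P_{\bar b}$, the observable process

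$$Z^\sigma(t)=\sigma^{-1}\Big(X(t)-x_0-\int_0^t\bar b(X(s))\,ds\Big)$$

is a Wiener process. Its limit under $P_*$ will be

$$Z(t)=W(t)-\int_0^ta(s)Y(s)\,ds,\qquad Y(t)=r(t)\int_0^t\frac{dW(s)}{r(s)}.$$

Define a Volterra operator on $L^2[0,T]$ by

$$(L\psi)(t)=a(t)r(t)\int_0^t\frac{\psi(s)}{r(s)}\,ds.$$

By the stochastic Fubini theorem, $Z[\psi]:=\int\psi\,dZ=\int(\psi-L^*\psi)\,dW$. Hence $Z[\cdot]$ has covariance operator

$$\Sigma=(\mathrm{Id}-L)(\mathrm{Id}-L)^*.$$

The operator $\mathrm{Id}-L$ is invertible and $\Sigma-\mathrm{Id}$ is Hilbert–Schmidt. So $\Sigma$ has an orthonormal eigenbasis $(e_j)$, with eigenvalues $\lambda_j>0$ satisfying $\sum_j(\lambda_j-1)^2<\infty$. Set

$$\delta_0=\frac12\sum_j(\lambda_j-1-\log\lambda_j),\qquad \Delta_0=\frac12\sum_{j:\lambda_j<1}(\lambda_j-1-\log\lambda_j).\tag{5.1}$$

**Lemma 4.** *Solve (2.1) for all $\sigma$ with the same $W$. As $\sigma\to0$, the following hold.*

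*(i) $X\to\bar x$ uniformly, almost surely, and $dZ^\sigma=dW+D^\sigma dt$ with $E\int_0^T(D^\sigma+aY)^2dt\to0$.*

*(ii) Both $\mathcal K(P_*,\bar P)$ and $\delta(\sigma)$ tend to $\delta_0$, and $\delta_0=\frac12E\int_0^Ta^2Y^2dt>0$.*

A smooth perturbation of $\bar b$ of size $\sigma$ merely shifts $Z^\sigma$ in the limit. A general drift can do much more. For example, a long row of narrow potential wells can reduce the fluctuations of passage times. The next lemma shows that a single event, of true probability tending to one, excludes all such behaviour.

**Lemma 5.** *Let $\psi:[0,T]\to\mathbb R^k$ be continuous and zero near $T$, and suppose that $\int\psi\psi^\top dt$ is the identity matrix $\mathbb I_k$. There are statistics $S_\sigma$ and events $G_\sigma$, depending on one path on $[0,T]$, with the following properties as $\sigma\to0$.*

*(i) $P_*(G_\sigma)\to1$, and $S_\sigma\to Z[\psi]$ in distribution under $P_*$.*

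*(ii) If $H\ge0$ is bounded and has three bounded continuous derivatives, and $\mathcal N\sim N(0,\mathbb I_k)$, then*

$$\limsup_{\sigma\to0}\ \sup_{b\in\mathcal B}E_b\big[H(S_\sigma)1_{G_\sigma}\big]\le\sup_{y\in\mathbb R^k}EH(y+\mathcal N).$$

For a finite index set $J$, write

$$H_J(y)=\prod_{j\in J}\lambda_j^{-1/2}\exp\big\{\tfrac12(1-\lambda_j^{-1})y_j^2\big\},\qquad Z_J=(Z[e_j])_{j\in J}.$$

Since $Z[e_j]\sim N(0,\lambda_j)$,

$$E\log H_J(Z_J)=\frac12\sum_{j\in J}(\lambda_j-1-\log\lambda_j).\tag{5.2}$$

### 5.2 Verification of $\limsup\Delta(\sigma)\le\Delta_0$

Take $\psi_1,\ldots,\psi_N\in C^1[0,T]$, and compactly supported $C^1$ functions $\eta_k$ with $\eta_k(\bar x(t))=\psi_k(t)$. Let $\Pi$ give mass $1/N$ to each drift $\bar b+\sigma\eta_k$. Then

$$\frac{dQ_\Pi}{d\bar P}=\frac1N\sum_{k=1}^N\exp\Big\{\int\eta_k(X)\,dZ^\sigma-\frac12\int\eta_k(X)^2dt\Big\}.$$

By Lemma 4(i), under the true model the $k$-th exponent converges in $L^1$ to $\ell_k=Z[\psi_k]-\|\psi_k\|^2/2$. The logarithm of an average of exponentials is Lipschitz in the exponents. Hence Lemma 4(ii) gives

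$$\limsup_{\sigma\to0}\Delta(\sigma)\le\delta_0-E\log\Big(\frac1N\sum_ke^{\ell_k}\Big).\tag{5.3}$$

By continuity, (5.3) holds for all $\psi_k\in L^2[0,T]$.

Fix a finite $J\subset\{j:\lambda_j>1\}$. Average (5.3) over $\psi_k=\sum_{j\in J}(\lambda_j-1)^{1/2}\xi_{kj}e_j$, where the $\xi_{kj}$ are independent standard normal variables, independent of $Z$. A Gaussian integral gives $E(e^{\ell_k}\mid Z)=H_J(Z_J)$. So $N^{-1}\sum_ke^{\ell_k}\to H_J(Z_J)$ almost surely.

Apply Fatou's lemma to the non-negative variable $\log(N^{-1}\sum_ke^{\ell_k})-N^{-1}\sum_k\ell_k$. The last average has constant mean and tends to $E(\ell_1\mid Z)$. We obtain

$$\limsup_{\sigma\to0}\Delta(\sigma)\le\delta_0-E\log H_J(Z_J).$$

By (5.2), the right side decreases to $\Delta_0$ as $J$ exhausts $\{j:\lambda_j>1\}$.

### 5.3 Verification of $\liminf\Delta(\sigma)\ge\Delta_0$

Now fix a finite $J\subset\{j:\lambda_j<1\}$. Then $H_J$ and all its derivatives are bounded, and

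$$EH_J(y+\mathcal N)=\exp\Big\{-\frac12\sum_{j\in J}(1-\lambda_j)y_j^2\Big\}\le1.$$

Take $\psi$ as in Lemma 5 with $k=|J|$. For $\epsilon>0$, put $\mathcal E=\epsilon+H_J(S_\sigma)1_{G_\sigma}$. By Jensen's inequality, every $\Pi$ satisfies

$$\mathcal K(P_*,Q_\Pi)\ge E_*\log\mathcal E-\log E_{Q_\Pi}\mathcal E\ge E_*\log\mathcal E-\log\sup_bE_b\mathcal E.$$

Since $\log\mathcal E$ is bounded uniformly in $\sigma$, Lemma 5 yields

$$\liminf_{\sigma\to0}\Delta(\sigma)\ge E\log\big(\epsilon+H_J(Z[\psi])\big)-\log(1+\epsilon)\ge E\log H_J(Z[\psi])-\epsilon.$$

Continuous functions vanishing near $T$ form a dense subspace of $L^2$. By Gram–Schmidt orthonormalization, we may therefore let $\psi$ tend to $(e_j)_{j\in J}$ in $L^2$. The last expectation is a continuous quadratic function of $\psi$, so it tends to (5.2). Finally, let $\epsilon\downarrow0$ and let $J$ exhaust $\{j:\lambda_j<1\}$.

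Together with Lemma 4, these two bounds prove our main result.

**Theorem 6.** *Assume (H1) and (H2). Then*

$$\lim_{\sigma\to0}\delta(\sigma)=\frac12\sum_j(\lambda_j-1-\log\lambda_j)>0,\qquad\lim_{\sigma\to0}\Delta(\sigma)=\frac12\sum_{j:\lambda_j<1}(\lambda_j-1-\log\lambda_j).$$

In words, random effects can reproduce any excess of variance relative to $\bar P$, and no deficit. The two extreme cases can be recognized without computing eigenvalues.

**Corollary 7.** *Assume (H1) and (H2), and let $w(t)=\phi'(t)b_0(\bar x(t))^2$.*

*(i) $\Delta_0=0$ if and only if $w$ is non-positive and non-decreasing.*

*(ii) $\Delta_0=\delta_0$ if and only if $w$ is non-negative and non-increasing.*

*In all other cases, $0<\Delta_0<\delta_0$.*

For constant $b_0$, case (i) says that $\phi$ is non-increasing and convex, as for an exponentially fading treatment effect. Case (ii) says that $\phi$ is non-decreasing and concave.

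By Theorem 1 and case (i), no extension of the result of MB to random effects can guarantee a fixed positive fraction of the rate $\delta$.

## 6. Illustration with linear trends

### 6.1 Increasing and decreasing trends

Let $b_0\equiv1$, and let $\phi$ be positive, affine and non-constant. Section S-6 shows that exactly one eigenvalue differs from $1$, namely $\phi(0)/\phi(T)$. For $T=1$ we obtain the following limiting rates.

| True drift | Common drift: $\delta_0$ | Random effects: $\Delta_0$ |
|---|---|---|
| $1+t$ | $\frac12(\log2-\frac12)\approx0.097$ | $\frac12(\log2-\frac12)\approx0.097$ |
| $2-t$ | $\frac12(1-\log2)\approx0.153$ | $0$ |

### 6.2 A lower bound on the number of individuals

By Theorem 2, the decreasing trend is detectable for every $\sigma>0$. The next result bounds the sample size needed. Write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Theorem 8.** *Let $b_0\equiv1$ and $\phi(t)=c-t$, with $c>T$. For every $\sigma>0$ there is a distribution $\Pi$, carried by the translates of a single member of $\mathcal B$, such that*

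$$d_{TV}(P_*,Q_\Pi)\le\epsilon_\sigma:=\frac{3\sigma^{2/3}}{c-T}\exp\Big\{-\frac{(c-T)^3}{6\sigma^2}\Big\}.$$

*For independent random effects with distribution $\Pi$, we have $E_*|I_n-1|\le2n\epsilon_\sigma$. Every test between this model and (2.1) has error probabilities summing to at least $1-n\epsilon_\sigma$.*

So one scalar random effect with a known distribution already causes the difficulty. For $c=2$, $T=1$ and $\sigma=0.1$, we have $\epsilon_\sigma<4\times10^{-8}$. With $n=10^6$, the two error probabilities sum to more than $0.96$.

## 7. Summary and conclusion

In our setting, bounded time domains and unrestricted random effects are compatible with exponential consistency of the Bayes factor, except for the drifts (4.1). Under (H2), the loss of rate as $\sigma\to0$ is exactly the contribution of the eigenvalues above one. Depending on the shape of the covariate effect, this is none, part or all of the rate available without random effects.

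We have not treated state-dependent diffusion coefficients, or competitors that have covariates of their own. Nor have we determined the exact order of $\Delta(\sigma)$ in case (i) of Corollary 7.

---

# Supplementary Material

## S-1. Proof of Theorem 1

We use Theorem 4.3 of Li (1999). Let $p$ be a probability density and $\mathcal Q$ a convex set of probability densities with $d=\inf_{q\in\mathcal Q}\mathcal K(p,q)<\infty$. Then there is a function $q^*$ with $E_p\log(p/q^*)=d$ and $E_q(p/q^*)\le1$ for all $q\in\mathcal Q$.

Applied to the densities of the $Q_\Pi$, this gives a statistic $\mathcal E>0$ with

$$\sup_bE_b\mathcal E\le1,\qquad E_*\log\mathcal E=\Delta(\sigma).\tag{S.1}$$

By Fubini's theorem,

$$E_*\Big[I_n\prod_{i\le n}\mathcal E(X_i)\Big]=\int\prod_{i\le n}E_{b_i}\mathcal E\,d\pi\le1.$$

By Markov's inequality and the Borel–Cantelli lemma, $I_n\prod_{i\le n}\mathcal E(X_i)\le n^2$ for all large $n$, almost surely. The strong law gives the first assertion.

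For the second, choose $\Pi_k$ with $\mathcal K(P_*,Q_{\Pi_k})\to\Delta(\sigma)$, and let $\pi=\sum_{k\ge1}2^{-k}\Pi_k^{\otimes\infty}$. Keeping only the $k$-th term of $I_n$ gives $\liminf n^{-1}\log I_n\ge-\mathcal K(P_*,Q_{\Pi_k})$ almost surely, for every $k$. ∎

## S-2. Proof of Theorem 2

Dividing $X$ by $\sigma$ preserves $\mathcal B$ and the form (4.1), so take $\sigma=1$. Suppose first that $\Delta=0$. By Pinsker's inequality, $P_*$ is a total variation limit of mixtures $Q_\Pi$.

Fix $x\ne y$. Let $\omega_0$ be the path up to its first visit to $x$. Let $\omega_1,\omega_2$ be the next two loops, where a loop starts at $x$ and ends at the first return to $x$ after a visit to $y$. Let $\zeta_j$ be the duration of $\omega_j$, and put $\zeta=\zeta_0+\zeta_1+\zeta_2$.

By the strong Markov property, the law of the completed pieces under $P_b$ is a product $m_0\otimes m\otimes m$ of sub-probability measures. Each $P_b$ therefore has the following two properties.

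**(a)** On $\{\zeta<T\}$, the law of the pieces is invariant under exchange of $\omega_1$ and $\omega_2$.

**(b)** Let $F_0\ge0$ and $F$ be bounded. Suppose that $F_0$ vanishes on pieces of duration at least $\epsilon$, and $F$ on pieces of duration at least $(T-\epsilon)/2$. Then $E[F_0(\omega_0)F(\omega_1)F(\omega_2)]\ge0$.

Both properties pass to mixtures and to total variation limits, so they hold for $P_*$. By (2.3) and optional stopping, on $\{\zeta<T\}$ the density of the pieces under $P_*$ relative to Brownian motion is

$$\exp\Big\{\phi(\zeta)B_0(x)-\phi(0)B_0(x_0)-\int_0^\zeta V(t,X(t))\,dt\Big\}.\tag{S.2}$$

**Step 1: the variables in $V$ separate.** Take $x=x_0$, so that $\zeta_0=0$. By (a), the integral in (S.2) is almost surely unchanged when the loops are exchanged.

Fix $s,s'>0$ with $s+s'<T$, and a small $\epsilon>0$. By the support theorem for Brownian motion, the following occur together with positive probability:

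- both loops stay within distance $1$ of the segment joining $x$ and $y$;
- their durations are within $\epsilon$ of $s$ and $s'$, respectively;
- except for a time $\epsilon$, the first is within $\epsilon$ of $y$ and the second is within $\epsilon$ of $x$.

Put $d(t)=V(t,y)-V(t,x_0)$ and let $\epsilon\downarrow0$. Continuity of $V$ gives $\int_0^sd=\int_{s'}^{s'+s}d$. Dividing by $s$ and letting $s\downarrow0$ shows that $d$ is constant. Since $y$ is arbitrary,

$$V(t,x)=q(x)+V_0(t)\tag{S.3}$$

for continuous functions $q$ and $V_0$.

**Step 2: $b_0$ is affine.** By (S.3), modulo the span of $1$ and $B_0$, the function $\phi(t)b_0'+\phi(t)^2b_0^2$ does not depend on $t$. As $\phi$ takes an interval of values, $b_0^2=c_1B_0+c_2$ for some constants.

Differentiating gives $b_0'=c_1/2$ on the closure of $\{b_0\ne0\}$, while $b_0'=0$ off that closure. By continuity, $b_0'$ is constant. After absorbing a constant into $\phi$, (S.3) leaves two cases:

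1. $b_0=1$, and $\phi'$ is a non-zero constant. We may take $B_0=x$ and $V_0=\phi^2/2$.
2. $b_0=x-c$, and $\phi'+\phi^2=k$ is constant. We may take $B_0=(x-c)^2/2$ and $V_0=\phi/2$.

In each case $\phi$ extends analytically to the maximal open interval $\mathcal I\supset[0,T]$ on which it solves its differential equation.

**Step 3: positivity.** Now let $x$ be arbitrary, and put

$$h(t,x)=\exp\Big\{\phi(t)B_0(x)-\int_0^tV_0\Big\}.$$

The density (S.2) is a constant times $h(\zeta,x)\prod_{j=0}^2\exp\{-\int q(\omega_j)\}$.

Fix $s_1,\ldots,s_N\in(0,T/2)$ and real $c_1,\ldots,c_N$. Consider only pieces that stay in a fixed compact interval containing $x_0,x,y$ in its interior. Among these, let $A_0$ be the initial pieces of duration less than $\epsilon$, and $A_j$ the loops of duration within $\epsilon$ of $s_j$. Their Brownian probabilities $p_j$ are positive. For small $\epsilon$, apply (b) with

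$$F_0(\omega)=e^{\int q(\omega)}\,\frac{1_{A_0}(\omega)}{p_0},\qquad F(\omega)=e^{\int q(\omega)}\sum_{j=1}^N\frac{c_j1_{A_j}(\omega)}{p_j}.$$

Letting $\epsilon\downarrow0$ gives $\sum_{j,l}c_jc_lh(s_j+s_l,x)\ge0$.

By Widder (1934), a continuous function on $(0,T)$ with this property is the two-sided Laplace transform of a positive measure. A finite endpoint of the interval of convergence of such a transform is a singularity (Widder, 1941, Chapter II, Theorem 5b). Since $h(\cdot,x)$ is analytic on $\mathcal I$, the representation holds throughout $\mathcal I$. Therefore $\log h(\cdot,x)$ is convex on $\mathcal I$, for every $x$.

In case 1, $\mathcal I=\mathbb R$ and $\log h(\cdot,x)$ is a polynomial of degree three. This is impossible.

In case 2, convexity says that $(x-c)^2\phi''\ge\phi'$ for all $x$. Thus $\phi'\le0\le\phi''$ on $\mathcal I$. A non-constant solution of $\phi'=k-\phi^2$ has no stationary point, so $\phi'<0$. Then $\phi''=-2\phi\phi'$ gives $\phi\ge0$. Hence $\phi$ exists for all positive times and decreases to an equilibrium $\gamma\ge0$, with $k=\gamma^2$. Solving the equation gives (4.1).

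**Step 4: the converse.** Assume (4.1), and translate so that $c=0$. The function $h$ of case 2 satisfies

$$\partial_th+\tfrac12\partial_x^2h=\tfrac12\gamma^2x^2h,\qquad f_*=\frac{h(T,X(T))}{h(0,x_0)}\exp\Big\{-\frac{\gamma^2}2\int_0^TX^2dt\Big\}.\tag{S.4}$$

If $\chi>0$ solves $\chi''=(\gamma^2x^2+2\mu)\chi$ and $b=\chi'/\chi\in\mathcal B$, then (2.3) gives

$$f_b=\frac{e^{-\mu T}\chi(X(T))}{\chi(x_0)}\exp\Big\{-\frac{\gamma^2}2\int_0^TX^2dt\Big\}.$$

It therefore suffices to write $h(t,x)$ as a positive mixture of such functions $e^{-\mu t}\chi(x)$. Multiplying the mixing measure by $\chi(x_0)/h(0,x_0)$ then gives the probability distribution $\Pi$.

For $\gamma=0$, $h$ is proportional to $\int\exp\{\eta x-\eta^2(t+t_0)/2\}\,d\eta$, which has this form.

For $\gamma>0$, put $u=e^{-2\gamma(t+t_0)}<1$. Then $h$ is proportional to

$$e^{-\gamma t/2}e^{\gamma x^2/2}(1-u)^{-1/2}\exp\Big\{\frac{\gamma x^2u}{1-u}\Big\}=e^{-\gamma t/2}e^{\gamma x^2/2}\sum_{j\ge0}\ell_j(x)u^j.$$

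Each $\ell_j$ is a polynomial in $x^2$ with non-negative coefficients and a positive constant term. Comparing powers of $u$ in (S.4) shows that $\chi_j=e^{\gamma x^2/2}\ell_j$ solves the required equation with $\mu=(2j+\frac12)\gamma$. Finally, $\chi_j'/\chi_j=\gamma x+\ell_j'/\ell_j\in\mathcal B$. ∎

## S-3. Proof of Corollary 3

Let $P_\theta$ be the true law with parameter $\theta$. By Girsanov's formula and dominated convergence, $\mathcal K(P_\theta,P_{\theta'})\to0$ as $\theta'\to\theta$. So $\theta\mapsto P_\theta$ is continuous in total variation.

For each $\theta$, Theorem 2 and (S.1) give $\mathcal E$ with $\sup_bE_b\mathcal E\le1$ and $E_\theta\log\mathcal E>0$. Put $\mathcal E_\theta=\min\{M,(1+\mathcal E)/2\}$. Since $(1+\mathcal E)/2\ge\mathcal E^{1/2}$, this statistic has the same two properties for large $M$. Its logarithm is bounded, so $E_{\theta'}\log\mathcal E_\theta$ is continuous in $\theta'$.

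By compactness, there are finitely many such statistics and a number $c_0>0$ such that, for every $\theta'$, one of them has expected logarithm at least $c_0$. Assign such a statistic to each individual. Then repeat the argument of Section S-1, using the strong law for independent, uniformly bounded variables. ∎

## S-4. Proof of Lemma 4

**(i)** The process $Y^\sigma=(X-\bar x)/\sigma$ solves

$$dY^\sigma=\phi(t)\,\frac{b_0(\bar x+\sigma Y^\sigma)-b_0(\bar x)}{\sigma}\,dt+dW.\tag{S.5}$$

Since $r'/r=\phi b_0'(\bar x)$, we also have $dY=\phi b_0'(\bar x)Y\,dt+dW$. Gronwall's inequality gives $\|Y^\sigma\|_\infty\le C\|W\|_\infty$, and $Y^\sigma\to Y$ uniformly, almost surely.

By definition, $D^\sigma(t)=\{\phi(t)b_0(X(t))-\bar b(X(t))\}/\sigma$. The function $\phi(t)b_0(x)-\bar b(x)$ vanishes at $x=\bar x(t)$. Its $x$-derivative is bounded and continuous, and at that point equals $r'/r-(\phi r)'/(\phi r)=-a$. So $|D^\sigma|\le C|Y^\sigma|$ and $D^\sigma\to-aY$. Dominated convergence proves (i).

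**(ii)** By (i),

$$\mathcal K(P_*,\bar P)=\frac12E\int(D^\sigma)^2dt\to\frac12E\int a^2Y^2dt.$$

The limit is positive because $a\not\equiv0$.

The equation $dY=(r'/r+a)Y\,dt+dZ$ shows that $Y$ is a non-anticipating linear functional of $Z$. By Girsanov's formula, the limit is thus the divergence of the law of $Z$ from Wiener measure. The coordinates $Z[e_j]$ determine $Z$. They are independent $N(0,\lambda_j)$ variables, whereas under Wiener measure they are independent $N(0,1)$ variables. So the divergence equals $\delta_0$. In particular, $\limsup\delta(\sigma)\le\delta_0$.

For the reverse inequality, apply Girsanov's formula to (S.5). Dominated convergence shows that $\mathcal K(\text{law of }Y,\text{law of }Y^\sigma)\to0$. Let $t$ be uniform on $[0,T]$ and independent of $W$. Then $(\bar x(t),Y^\sigma(t))$ converges in total variation to $(\bar x(t),Y(t))$, which has a density on $\mathbb R^2$.

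Composition with the shear $(x,y)\mapsto(x+\sigma y,y)$ tends strongly to the identity on $L^1(\mathbb R^2)$. Therefore $(X(t),Y^\sigma(t))$ has the same total variation limit.

Choose a bounded continuous $\tilde a$ with $\tilde a\circ\bar x=a$. Then $D^\sigma(t)+\tilde a(X(t))Y^\sigma(t)\to0$ in probability. For $b\in\mathcal B$, put $\eta=(b-\bar b)/\sigma$. For fixed $M$, the function $\min(M,y^2)$ is bounded and Lipschitz. Hence, uniformly in $b$,

$$\mathcal K(P_*,P_b)=\frac T2E\{D^\sigma(t)-\eta(X(t))\}^2\ge\frac T2E\min\big(M,\{a(t)Y(t)+\eta(\bar x(t))\}^2\big)-o(1).$$

Given $t$, the variable $a(t)Y(t)$ is centred normal, so shifting it makes its absolute value stochastically larger. The last expectation is therefore smallest for $\eta=0$. Letting $\sigma\to0$ and then $M\to\infty$ gives $\liminf\delta(\sigma)\ge\delta_0$. ∎

## S-5. Proof of Lemma 5

We cut space into cells of width $\sigma^2$, the scale at which drift and noise are comparable. Under any covariate-free drift, the times taken to cross the cells are independent. Their weighted sum is then nearly Gaussian after truncation. Its variance can be checked from the path itself, because a positive fraction of the cells are crossed twice.

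Throughout, $C$ denotes constants independent of $\sigma$, of $b$ and of the cell.

**Step 1: the statistic.** Choose $T'<T$ with $\psi=0$ on $[T',T]$. Put

$$y_l=x_0+l\sigma^2,\qquad m=\lceil(\bar x(T')-x_0)/\sigma^2\rceil,\qquad M=\sigma^{-1/10}.$$

Take $\sigma$ small enough that $y_{m+1}<\bar x(T)$. Define $t_l$ by $\bar x(t_l)=y_l$, and let $v_l=\bar b(y_l)$. All sums below are over $0\le l<m$, and $\sigma^2m\le C$.

For now, consider only drifts $b$ equal to $1$ outside some compact set, and run the diffusion for all time. This class includes $\bar b$. The first hitting times $\kappa_l$ of the levels $y_l$ are then finite. By the strong Markov property, the pieces of path between successive $\kappa_l$ are independent. With $\bar E=E_{\bar b}$, define

$$\tau_l=\frac{\kappa_{l+1}-\kappa_l}{\sigma^2},\qquad U_l=\min(\tau_l,M),\qquad S=\sigma\sum_l\psi(t_l)v_l(\bar EU_l-U_l).$$

Under $P_b$, the covariance matrix of $S$ is

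$$\Gamma_b=\sigma^2\sum_l\mathrm{Var}_b(U_l)\Lambda_l,\qquad\Lambda_l=v_l^2\psi(t_l)\psi(t_l)^\top.$$

**Step 2: behaviour under $\bar P$.** Put $\tilde X_l(u)=\sigma^{-2}\{X(\kappa_l+\sigma^2u)-y_l\}$. Under $\bar P$,

$$d\tilde X_l=\bar b(y_l+\sigma^2\tilde X_l)\,du+dB_l,$$

where $B_l(u)=\sigma^{-1}\{Z^\sigma(\kappa_l+\sigma^2u)-Z^\sigma(\kappa_l)\}$ is a Wiener process. The variable $\tau_l$ is the time at which $\tilde X_l$ first hits $1$.

Since $\tilde X_l(u)\ge u\inf\bar b+B_l(u)$, all moments of $\tau_l$ and of $\sup_{u\le\tau_l}|\tilde X_l(u)|$ are bounded uniformly in $l$ and $\sigma$. As $\bar b$ is Lipschitz,

$$1=v_l\tau_l+B_l(\tau_l)+\epsilon_l,\qquad\bar E\epsilon_l^2\le C\sigma^4.$$

Wald's identities give $\bar EB_l(\tau_l)=0$ and $\bar EB_l(\tau_l)^2=\bar E\tau_l=v_l^{-1}+O(\sigma^2)$. Also, $\bar E(\tau_l-U_l)^2\le CM^{-2}$.

It follows that the variables $v_l(\bar EU_l-U_l)-B_l(\tau_l)$ are independent and centred, with variances tending to zero uniformly in $l$. Consequently,

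$$S-\sum_l\psi(t_l)\{Z^\sigma(\kappa_{l+1})-Z^\sigma(\kappa_l)\}\to0\quad\text{in }L^2(\bar P).\tag{S.6}$$

Since $t_{l+1}-t_l=\sigma^2v_l^{-1}(1+o(1))$ uniformly in $l$, we also obtain

$$\Gamma_{\bar b}=\sigma^2\sum_l\{v_l^{-1}+o(1)\}\psi(t_l)\psi(t_l)^\top\to\mathbb I_k.\tag{S.7}$$

Under $\bar P$, $X\to\bar x$ uniformly on $[0,T]$ in probability, and $\inf\bar x'>0$. Hence $\max_{l\le m+1}|\kappa_l-t_l|\to0$ in probability. The predictable process $\sum_l\psi(t_l)1_{(\kappa_l,\kappa_{l+1}]}$ therefore tends to $\psi1_{[0,T]}$ in $L^2(dt)$, in probability. With (S.6), this gives

$$S-\int_0^T\psi\,dZ^\sigma\to0\quad\text{in }\bar P\text{-probability}.\tag{S.8}$$

**Step 3: the event.** Let $\rho_l$ be the probability that the diffusion with drift $b$, started at $y_{l+1}$, hits $y_l$ before $y_{l+2}$. Write $\bar\rho_l$ for its value when $b=\bar b$. Comparison with Brownian motion with drift $\sup\bar b$, on the scale of Step 2, gives $\bar\rho_l\ge1/C$.

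Let $\alpha_l$ indicate that, after $\kappa_{l+1}$, the path returns to $y_l$ before hitting $y_{l+2}$. If it does, let $U_l'$ be the time it then takes to reach $y_{l+1}$ again, divided by $\sigma^2$ and truncated at $M$. Otherwise put $U_l'=0$. Let $\beta_l$ indicate that $\alpha_l=1$ and that, after this second crossing, the path again returns to $y_l$ before hitting $y_{l+2}$. The strong Markov property gives

$$E_b\alpha_l=\rho_l,\qquad E_b\beta_l=\rho_l^2,\qquad E_b[\alpha_l(U_l-U_l')^2]=2\rho_l\mathrm{Var}_b(U_l).$$

Define

$$R_1=\sigma^2\sum_l(\beta_l-2\bar\rho_l\alpha_l+\bar\rho_l^2),\qquad R_2=\sigma^2\sum_l\frac{\alpha_l(U_l-U_l')^2}{2\bar\rho_l}\Lambda_l.$$

Then

$$E_bR_1=\sigma^2\sum_l(\rho_l-\bar\rho_l)^2,\qquad E_bR_2=\sigma^2\sum_l\frac{\rho_l}{\bar\rho_l}\mathrm{Var}_b(U_l)\Lambda_l.\tag{S.9}$$

The $l$-th summands depend only on the two pieces between $\kappa_l$ and $\kappa_{l+2}$. Summands whose indices differ by at least two are thus independent. So $R_1$ and each entry of $R_2$ have variance at most $Cm\sigma^4M^4\le C\sigma^2M^4$. By Chebyshev's inequality, for every $b$,

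$$P_b\big(|R_1-E_bR_1|>\sigma^{1/2}\ \text{or}\ \|R_2-E_bR_2\|>\sigma^{1/2}\big)\le C_1\sigma^{3/5},\tag{S.10}$$

where $C_1$ does not depend on $b$. Set

$$G_\sigma=\Big\{\kappa_{m+1}\le T,\ \min_{t\le\kappa_{m+1}}X(t)>x_0-1,\ R_1\le\sigma^{1/2},\ \|R_2-\Gamma_{\bar b}\|\le\sigma^{1/2}\Big\},$$

and $S_\sigma=S1_{G_\sigma}$.

Both $G_\sigma$ and $S_\sigma$ are determined by the path on $[0,T]$, stopped on leaving $(x_0-1,y_{m+1})$. Their joint law under $P_b$ depends only on the restriction of $b$ to $[x_0-1,\bar x(T)]$. Every $b\in\mathcal B$ agrees there with a drift of the kind considered in Step 1, so that restriction loses no generality.

**Step 4: proof of (i).** By (S.9), $\bar ER_1=0$ and $\bar ER_2=\Gamma_{\bar b}$. So (S.10) and Step 2 give $\bar P(G_\sigma)\to1$.

For any event $A$,

$$P_*(A)\log\{1/\bar P(A)\}\le\mathcal K(P_*,\bar P)+\log2,$$

and the right side is bounded by Lemma 4. Thus events of vanishing $\bar P$-probability have vanishing $P_*$-probability. It follows that $P_*(G_\sigma)\to1$ and, by (S.8), that $S_\sigma-\int\psi\,dZ^\sigma\to0$ in $P_*$-probability. Lemma 4(i) completes the proof of (i).

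**Step 5: proof of (ii).** If $P_b(G_\sigma)\le C_1\sigma^{3/5}$, the expectation in (ii) is at most $C_1\sigma^{3/5}\sup H$. Otherwise, (S.10) forces

$$E_bR_1\le2\sigma^{1/2},\qquad\|E_bR_2-\Gamma_{\bar b}\|\le2\sigma^{1/2}.$$

By (S.9) and the Cauchy–Schwarz inequality,

$$\|\Gamma_b-E_bR_2\|\le CM^2\sigma^2\sum_l|\rho_l-\bar\rho_l|\le CM^2(E_bR_1)^{1/2}\le C\sigma^{1/20}.$$

With (S.7), this shows that $\Gamma_b\to\mathbb I_k$ uniformly over these drifts.

The summands of $S$ are independent and bounded by $C\sigma M$. Replace them one at a time by Gaussian vectors with the same means and covariances, as in Lindeberg's method. Taylor's formula gives

$$\big|E_bH(S)-EH(E_bS+\Gamma_b^{1/2}\mathcal N)\big|\le Cm\sigma^3M^3\le C\sigma^{7/10}.$$

As $H$ is non-negative and Lipschitz,

$$E_b[H(S_\sigma)1_{G_\sigma}]\le E_bH(S)\le\sup_yEH(y+\mathcal N)+o(1),$$

uniformly over these drifts. ∎

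## S-6. Proof of Corollary 7

Since $\mathrm{Id}-L$ is invertible, $\Sigma$ is unitarily equivalent to $(\mathrm{Id}-L)^*(\mathrm{Id}-L)$. Hence all $\lambda_j\ge1$ if and only if the form

$$\mathcal D(\psi)=\|\psi-L\psi\|^2-\|\psi\|^2$$

is non-negative. Likewise, all $\lambda_j\le1$ if and only if it is non-positive.

Put $F(t)=\int_0^t\psi/r$ and $u=F^2/\phi$. Then $\psi=rF'$ and $L\psi=arF$, so

$$\mathcal D(\psi)=\int_0^Tr^2(a^2F^2-2aFF')\,dt=-\int_0^Tw\,u'\,dt.\tag{S.11}$$

Here $u\ge0$ and $u(0)=0$. If $w$ is non-positive and non-decreasing, integration by parts gives $\mathcal D(\psi)=-w(T)u(T)+\int u\,dw\ge0$.

Conversely, suppose that $\mathcal D\ge0$, and fix $0<s<t<T$. Choose $F=\phi^{1/2}\chi$, where $\chi$ is zero before $s$ and rises linearly to $1$ on $[s,s+\epsilon]$. If $\chi$ then stays at $1$, (S.11) tends to $-w(s)$ as $\epsilon\downarrow0$. If instead it falls linearly back to $0$ on $[t,t+\epsilon]$, (S.11) tends to $w(t)-w(s)$. Both limits must be non-negative, and $w$ is continuous. This proves (i).

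Reversing the signs proves (ii). The last assertion follows from (5.1). ∎

In Section 6.1, $r=1$ and $w=\phi'$ is constant. Then (S.11) becomes $-\phi'\langle\psi,1\rangle^2/\phi(T)$. This form has rank one, so the only eigenvalue different from $1$ is $1-\phi'T/\phi(T)=\phi(0)/\phi(T)$.

## S-7. Proof of Theorem 8

Write $X(t)=x_0+\sigma^{4/3}\tilde X(\sigma^{-2/3}t)$. This reduces the problem to $x_0=0$ and $\sigma=1$, with $c$ and $T$ multiplied by $\sigma^{-2/3}$. In these units, put $p=c-T$ and $\epsilon=p^{-1}e^{-p^3/6}$. We must find $\Pi$ with $d_{TV}(P_*,Q_\Pi)\le3\epsilon$.

Let $A(y)=2^{1/3}\mathrm{Ai}(2^{1/3}y)$. We use the following standard facts about the Airy function (Olver et al., 2010, Chapter 9):

- $A''=2yA$ and $|A|\le1$ on $\mathbb R$;
- $A>0$ on $[0,\infty)$, and $A'(y)/A(y)=O(y^{1/2})$ as $y\to\infty$;
- $\int_{\mathbb R}e^{sy}A(y)\,dy=e^{s^3/6}$ for $s>0$.

Define $b^\circ(x)=-A'(-x)/A(-x)$ for $x\le0$, and continue it along its tangent line for $x>0$. Then $b^\circ\in\mathcal B$. For $\mu>0$, let $b^\mu(x)=b^\circ(x-\mu)$.

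Let $\Pi$ be the law of $b^\mu$ when $\mu$ has density $N^{-1}A(\mu)e^{c\mu-c^3/6}$ on $(0,\infty)$. The normalizing constant satisfies

$$N=1-\int_{-\infty}^0A(\mu)e^{c\mu-c^3/6}d\mu\le1+c^{-1}e^{-c^3/6}\le1+\epsilon.$$

By (2.3) and the integral identity above,

$$f_*=\exp\Big\{pX(T)+\int_0^TX\,dt-\frac{c^3-p^3}6\Big\}=\int_{\mathbb R}g_\mu\,d\mu,$$

where

$$g_\mu=A(\mu-X(T))\exp\Big\{p\mu-\frac{c^3}6+\int_0^TX\,dt\Big\}.$$

Let $X^*=\max_{t\le T}X(t)\ge0$. For $x\le\mu$ we have $(b^\mu)'+(b^\mu)^2=2(\mu-x)$. So for $\mu>X^*$, (2.3) gives

$$f_{b^\mu}=\frac{A(\mu-X(T))}{A(\mu)}\exp\Big\{-\mu T+\int_0^TX\,dt\Big\}.$$

Equivalently, $A(\mu)e^{c\mu-c^3/6}f_{b^\mu}=g_\mu$. Using $|A|\le1$, the density $q$ of $Q_\Pi$ therefore satisfies

$$Nq\ge\int_{X^*}^\infty g_\mu\,d\mu\ge f_*-\int_{-\infty}^{X^*}|g_\mu|\,d\mu\ge f_*\big\{1-\epsilon\,e^{p(X^*-X(T))}\big\}.$$

Since $N\le1+\epsilon$ and $q\ge0$, it follows that

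$$d_{TV}(P_*,Q_\Pi)=E_*(1-q/f_*)_+\le\epsilon+\epsilon\,E_*e^{p(X^*-X(T))}.$$

The true drift is at least $p$. Reversing time shows that $X^*-X(T)$ is stochastically at most $\sup_{u\ge0}\{W(u)-pu\}$, which is exponential with rate $2p$. The last expectation is thus at most $2$, which gives the bound $3\epsilon$.

Finally, in the original units, $d_{TV}(P_*^{\otimes n},Q_\Pi^{\otimes n})\le n\epsilon_\sigma$. This distance equals $\frac12E_*|I_n-1|$, and it also equals one minus the smallest possible sum of error probabilities. ∎
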